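\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\e}{\mathbf e}
\newcommand{\w}{\mathbf w}
\newcommand{\dd}{\mathbf d}
\newcommand{\zero}{\mathbf 0}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Err}{\operatorname{Err}}

\title{Tight Worst-Case Bounds on the Number of Fixed Partitions
in Parallel Decomposition for SVMs Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parallel decomposition algorithm for Support Vector Machines that uses
a fixed list of partitions of the $n$ variables can stall at a Nash
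equilibrium of its subproblems. We determine how many partitions, with
blocks of size at most $p$, are needed so that every equilibrium no
worse than the origin is within $\delta Cn$ of the optimal value, for
all kernels bounded by $R^2$. Here $C$ is the penalty parameter. The
bounds match up to absolute constants when $\delta$ lies between
$40/(CR^2n)$ and a small absolute constant. For fixed $C$, $R$ and
$\delta<1/132$, and $\sqrt n\le p\le n/\ln n$, the answer is
$(\frac12+o(1))\ln n/\ln\ln n$. Every list that is shorter by a constant
factor admits a planar data set on which all monotone runs from the
origin keep a relative error $1-o(1)$. In contrast, for runs from the
origin and $p\gg\ln n$, one random partition drawn independently of the
data gives expected error $o(Cn)$.
\end{abstract}

\noindent\textbf{Keywords.} Decomposition Algorithm, Support Vector
Machine, Parallel Computing, Nash Equilibrium, Lower Bound

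\section{Introduction}
Training a Support Vector Machine (SVM) on $n$ samples with labels
$\y\in\{-1,1\}^n$ and penalty parameter $C>0$ amounts to computing
\begin{equation}\label{eq:svm}
f^*=\min_{\x\in\F}\ f(\x):=\tfrac12\x^\top Q\x-\e^\top\x,\qquad
\F=\{\x\in[0,C]^n:\ \y^\top\x=0\},
\end{equation}
where $\e$ is the all-ones vector and $Q_{ij}=y_iy_j\phi_i^\top\phi_j$
for feature vectors $\phi_i$. We assume $\|\phi_i\|\le R$; for the
Gaussian kernel $R=1$. Since $-Cn\le f^*\le f(\zero)=0$, errors are
naturally measured in units of $Cn$. We set
\[
\rho:=R\sqrt{Cn}.
\]

Manno, Palagi and Sagratella \cite{MPS} solve \eqref{eq:svm} by
partitioning the variables, optimizing the blocks in parallel, and
gathering the results with one stepsize. Their convergence analysis
requires that a \emph{descent block}, for instance one built around a
most violating pair, be selected at bounded intervals. Example~1 of
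\cite{MPS} shows that this requirement cannot simply be dropped. If one
partition is kept forever, the method may stop at a nonoptimal
equilibrium of the game played by the blocks.

The example leaves open what can be achieved with a short list of fixed
partitions. Such a list requires no gradient-based selection, and $T$
partitions assign each sample to only $T$ subproblems, whose Hessians
never change.

The convergence results that we know for working sets fixed in advance
let every pair of variables meet. This is the case for the cyclic rule of
\cite{LPRS}, and for the randomized method of \cite{Reddi} in the
presence of bounds. With blocks of size $p$, covering all pairs takes at
least $(n-1)/(p-1)$ partitions. A connected graph of pairs is enough when
the variables have no bounds \cite{NNG,Reddi}. The almost cyclic method of
\cite{Cristofari} handles bounds with few pairs per cycle, but chooses a
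pivot from the current point. These results do not quantify the error
left by a fixed list that misses most pairs.

In this work we determine that error in the worst case, up to constant
factors. Let $T^*(\delta)$ be the least number of partitions, with blocks
of size at most $p$, such that on every instance every equilibrium with
$f(\x)\le0$ satisfies $f(\x)-f^*\le\delta Cn$. For $2\le p\le n$ and
$40/\rho^2\le\delta\le\delta_0$, where $\delta_0$ is an absolute
constant, we prove
\begin{equation}\label{eq:main}
T^*(\delta)=\Theta\left(\min\left\{\frac np,\ \
\frac{\rho}{\delta p}+
\frac{\ln\rho}{\ln\bigl(2+\frac{\ln\rho}{\ln(1/\delta)}\bigr)}
\right\}\right).
\end{equation}
For fixed $C$, $R$ and small $\delta$, two-variable blocks therefore need
$\Theta(\sqrt n)$ partitions. For $\sqrt n\le p\le n/\ln n$ we also find
the leading constant: $T^*(\delta)=(\frac12+o(1))\ln n/\ln\ln n$.

The lower bounds are attained by a data set on the real line that does
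not depend on the partitions. Hence shuffling the data does not remove
the bad equilibria. Starting from the origin does not help either. For
fixed $C$ and $R$, a list that is well below these thresholds admits a
planar data set on which no monotone run from the origin makes
appreciable progress, whatever its block selection, proximal parameters
and stepsizes. The two precautions do help when they are combined, as we
show at the end.

Several tools are borrowed. The linearization gap, and the way it yields
a rate, come from the analysis of rate certifying pairs \cite{HS,LS}. The
term bipartite hole is taken from \cite{MY}. Our two probabilistic lemmas
on partitions follow the pattern of the bounds for dispersers and
depth-two superconcentrators in \cite{RT}, where a factor
$\log n/\log\log n$ also appears. The main new step is to identify the
size measure of holes that controls the SVM objective from both sides.

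Section~\ref{sec:prelim} collects preliminary facts and
Section~\ref{sec:model} describes the model. Section~\ref{sec:analysis}
characterizes the error of a given list, and Section~\ref{sec:partitions}
proves \eqref{eq:main}. Sections~\ref{sec:origin} and \ref{sec:random}
deal with runs from the origin.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The subvectors of
$\x$ indexed by $P\subseteq[n]$ and by its complement are $\x_P$ and
$\x_{-P}$. The \emph{mass} of $P$ is $\mu_P=\sum_{i\in P}x_i$. For given
$n$, $C$ and $R$, an \emph{instance} is any choice of labels and of
feature vectors of norm at most $R$. Numerical constants are not
optimized.

\section{Block Optimality Conditions and Preliminary Results}
\label{sec:prelim}
For $\x\in\F$ let
\[
\w=\sum_iy_ix_i\phi_i,\qquad S=\e^\top\x,\qquad
u_i=-y_i\nabla f(\x)_i=y_i-\w^\top\phi_i .
\]
Then $f(\x)=\frac12\|\w\|^2-S$, each class has mass $S/2$, and
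\begin{equation}\label{eq:w}
f(\x)\le0\quad\Longrightarrow\quad\|\w\|^2\le2S .
\end{equation}
Set $(r_i^+,r_i^-)=(C-x_i,x_i)$ if $y_i=1$, and
$(r_i^+,r_i^-)=(x_i,C-x_i)$ if $y_i=-1$. These are the amounts by which
$y_ix_i$ can increase and decrease. A pair $(i,j)$ is \emph{violating}
if $r_i^+>0$, $r_j^->0$ and $u_i>u_j$.

For a block $P$ define its feasible set and its linearization gap by
\[
\F_P(\x)=\{\x'_P\in[0,C]^{P}:\y_P^\top\x'_P=\y_P^\top\x_P\},\qquad
\Gamma_P(\x)=\max_{\x'_P\in\F_P(\x)}\nabla_Pf(\x)^\top(\x_P-\x'_P).
\]
By convexity, $f(\x)-f^*\le\Gamma_{[n]}(\x)$. For real $\theta$ let
\[
U_P(\theta)=\sum_{i\in P:\,u_i>\theta}r_i^+,\qquad
D_P(\theta)=\sum_{i\in P:\,u_i<\theta}r_i^- .
\]
We omit the subscript of $U_P$ and $D_P$ when $P=[n]$.

\begin{proposition}\label{pr:gap}
We have $\Gamma_P(\x)=\int_{\mathbb R}\min\{U_P,D_P\}\,d\theta$. In
particular, $\Gamma_P(\x)=0$ if and only if $P$ contains no violating
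pair.
\end{proposition}
\begin{proof}
In the variables $v_i=y_i(x_i'-x_i)$, the gap is the maximum of
$\sum_{i\in P}u_iv_i$ subject to $\sum_{i\in P}v_i=0$ and
$-r_i^-\le v_i\le r_i^+$. By linear programming duality it equals
\[
\min_\theta\sum_{i\in P}\bigl[r_i^+(u_i-\theta)_++r_i^-(\theta-u_i)_+\bigr]
=\min_\theta\Bigl[\int_\theta^\infty U_P+\int_{-\infty}^\theta D_P\Bigr].
\]
The function $U_P-D_P$ is nonincreasing, nonnegative far to the left and
nonpositive far to the right. Choosing $\theta$ at a crossing point
proves the formula.
\end{proof}

\section{A Parallel Decomposition Model with Fixed Partitions}
\label{sec:model}
Let $2\le p\le n$. A \emph{$(T,p)$-family} is a list
$\Pi=(\PP_1,\dots,\PP_T)$ of $T\ge1$ partitions of $[n]$ into blocks of
size at most $p$. The scheme below is Algorithm~1 of \cite{MPS} with its
partitions restricted to $\Pi$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
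\textbf{Algorithm 1.} Given $\x^0\in\F$, for $k=0,1,\dots$
\begin{description}
\item[S.1] Pick an index $t_k\in[T]$ and some blocks of $\PP_{t_k}$.
\item[S.2] For each of these blocks $P$ pick $\tau\ge0$ and compute
\[
\widehat\x_P\in\arg\min_{\x'_P\in\F_P(\x^k)}\
f(\x'_P,\x^k_{-P})+\tfrac\tau2\|\x'_P-\x^k_P\|^2 .
\]
\item[S.3] Let $\dd^k$ equal $\widehat\x_P-\x^k_P$ on these blocks and
zero elsewhere.
\item[S.4] Pick $\alpha^k\ge0$ such that
$\x^{k+1}=\x^k+\alpha^k\dd^k$ is feasible.
\end{description}
\end{minipage}}
\end{center}

\begin{definition}[Equilibrium]
Let $\Gamma_t=\sum_{P\in\PP_t}\Gamma_P$ and $\Gamma=\sum_{t=1}^T\Gamma_t$.
A point $\x\in\F$ is an \emph{equilibrium} of $\Pi$ if $\Gamma(\x)=0$.
\end{definition}

At an equilibrium $\x_P$ solves the subproblem of every block. If
$\tau>0$ it is the only solution, so the algorithm cannot move. We define
\[
\Err(\Pi)=\sup\frac{f(\x)-f^*}{Cn},
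\]
where the supremum is over all instances and all equilibria with
$f(\x)\le0$. The last restriction only discards points that are worse
than the origin. Thus $T^*(\delta)$ is the least $T$ for which some
$(T,p)$-family has $\Err(\Pi)\le\delta$.

\section{Theoretical Analysis of the Equilibria}\label{sec:analysis}
The analysis rests on the following combinatorial quantity.

\begin{definition}[Hole]
A \emph{hole} of $\Pi$ is a pair $(A,B)$ of possibly empty subsets of
$[n]$ such that no block of $\Pi$ meets both. We set
\[
H(\Pi)=\max_{(A,B)\text{ hole}}\ \min\bigl\{|B|,\ |A|\,R\sqrt{C|B|}\bigr\}.
\]
\end{definition}

The weight $R\sqrt{C|B|}$ is the order of the largest score
$|\w^\top\phi_i|$ that \eqref{eq:w} allows with $|B|$ support vectors.
Because of it, very unbalanced holes matter. We first bound the error
from above.

\begin{theorem}\label{th:upper}
Let $h\ge\max\{H(\Pi),1/(CR^2)\}$. On every instance, every $\x\in\F$
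with $f(\x)\le0$ satisfies
\[
f(\x)-f^*\le40\,Ch+4\,\Gamma(\x).
\]
\end{theorem}
\begin{proof}
Let $\gamma(\theta)=\sum_t\sum_{P\in\PP_t}\min\{U_P(\theta),D_P(\theta)\}$,
so that $\int\gamma=\Gamma$. Fix $\theta$ and start from the sets
$\{i:u_i>\theta\}$ and $\{i:u_i<\theta\}$. For each block $P$, delete its
indices from the first set if $U_P\le D_P$, and from the second set
otherwise. What remains is a hole $(A,B)$ with
\[
C|A|\ge U-\gamma,\qquad C|B|\ge D-\gamma .
\]
Since $CR^2h\ge1$ and $H(\Pi)\le h$, the sizes $|A|$ and $|B|$ cannot
both exceed $h$. Hence
\begin{equation}\label{eq:balanced}
\min\{U,D\}\le\gamma+Ch\qquad\text{for all }\theta .
\end{equation}

Put $V=\max\{S,16Ch\}$, and consider the possibly empty interval
\[
J=\{\theta:\ U(\theta)<V/8,\ D(\theta)<V/8\}.
\]
Outside $J$ a better bound holds. Let $\theta\notin J$. Since $(B,A)$ is
also a hole, we may assume $D\ge U$, so that $D\ge V/8$. If
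$\gamma\ge D/2$ then $U\le2\gamma$. Otherwise $C|B|>V/16\ge Ch$, and the
definition of $H(\Pi)$ gives $|A|\le4h/(R\sqrt V)$. In both cases
\[
\min\{U,D\}\le2\gamma+\frac{4Ch}{R\sqrt V}.
\]
The left side vanishes outside $[\min_iu_i,\max_iu_i]$. By \eqref{eq:w}
and $R\sqrt V\ge4$, this interval has length at most
$2+2R\sqrt{2V}\le4R\sqrt V$. Therefore
\begin{equation}\label{eq:tails}
G:=\int_{\mathbb R\setminus J}\min\{U,D\}\le2\Gamma+16Ch .
\end{equation}
To deal with $J$ we distinguish two cases.

\smallskip
(a) Suppose $S\ge16Ch$, so that $V=S$. The function
$z(\theta)=\sum_{i:u_i>\theta}y_ix_i$ has compact support, because
$\y^\top\x=0$, and
\[
\int z=\sum_iy_ix_iu_i=S-\|\w\|^2\le S .
\]
The negative samples with $u_i>\theta$ have mass at most $U$, and the
positive samples with $u_i<\theta$ have mass at most $D$. So, for
$\theta$ different from all $u_i$,
\[
z\ge-\min\{U,D\}\qquad\text{and}\qquad z\ge S/2-U-D .
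\]
Use the first inequality outside $J$ and the second on $J$. The length
$|J|$ of $J$ then satisfies $|J|S/4-G\le S$. With \eqref{eq:balanced}
and Proposition~\ref{pr:gap} we obtain
\[
f(\x)-f^*\le G+\Gamma+Ch\,(4+4G/S)\le\tfrac54G+\Gamma+4Ch
\le\tfrac72\Gamma+24Ch .
\]

(b) Suppose $S<16Ch$, so that $V/8=2Ch$. If $J$ is empty then
$f(\x)-f^*\le G$. Let $n_+$ and $n_-$ be the class sizes. We have
$U(-\infty)=Cn_+$ and $D(+\infty)=Cn_-$. So if $J$ is unbounded, then
$f(\x)-f^*\le-f^*\le2C\min\{n_+,n_-\}<4Ch$.

Otherwise let $\theta_1\le\theta_2$ be the endpoints of $J$. By
monotonicity $U<D$ to the right of $J$ and $D<U$ to its left, so
$G=\int_{\theta_2}^\infty U+\int_{-\infty}^{\theta_1}D$. Since $J$ may be
long, we bound $f^*$ with a scaled copy of $\w$. Set
\[
\sigma=\frac2{2+|J|},\qquad
\xi_i=1-\sigma y_i\Bigl(\w^\top\phi_i+\frac{\theta_1+\theta_2}2\Bigr).
\]
As $1-\sigma=\sigma|J|/2$, we have $y_i\xi_i=\sigma(u_i-\theta_1)$ if
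$y_i=1$, and $y_i\xi_i=\sigma(u_i-\theta_2)$ if $y_i=-1$. Let $\x^*$ be
optimal, with weight vector $\w^*$. From
$\frac12\|\w^*\|^2\ge\sigma\w^\top\w^*-\frac12\sigma^2\|\w\|^2$ and
$\y^\top\x^*=\y^\top\x=0$ we get
\[
f^*\ge-\tfrac12\sigma^2\|\w\|^2-\sum_ix_i^*\xi_i,\qquad
f(\x)=(\tfrac12-\sigma)\|\w\|^2-\sum_ix_i\xi_i .
\]
We subtract, and use \eqref{eq:w} and
$-r_i^-\le y_i(x_i^*-x_i)\le r_i^+$:
\begin{align*}
f(\x)-f^*&\le\tfrac12(1-\sigma)^2\|\w\|^2
+\sigma\sum_i\bigl[r_i^+(u_i-\theta_1)_++r_i^-(\theta_2-u_i)_+\bigr]\\
&\le S+\sigma\Bigl[\int_{\theta_1}^\infty U+\int_{-\infty}^{\theta_2}D\Bigr]
\le S+\sigma\bigl(4Ch|J|+G\bigr)\le24Ch+G .
\end{align*}
Inequality \eqref{eq:tails} completes the proof.
\end{proof}

This accuracy is reached without selecting any descent block.

\begin{corollary}\label{co:rate}
Let $\rho\ge2$ and $f(\x^0)\le0$, and let $h$ be as in
Theorem~\ref{th:upper}. Run Algorithm~1 with independent uniform indices
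$t_k$, all blocks selected, $\tau=nR^2$, and either $\alpha^k=1$ or an
exact linesearch. Then for $k\ge1$
\[
\Ex f(\x^k)-f^*\le40\,Ch+\frac{64\,T^2\rho^2}{k}\,Cn .
\]
\end{corollary}
\begin{proof}
Since $\operatorname{tr}Q\le\tau$, we have $0\preceq Q\preceq\tau I$.
Hence $f(\x^k+\dd^k)-f(\x^k)$ is at most the sum of the changes in the
objectives of the subproblems. In particular $f(\x^k)\le0$ for all $k$.
Compare each $\widehat\x_P$ with the point that lies a fraction
$s\in[0,1]$ of the way from $\x^k_P$ to a maximizer in the definition of
$\Gamma_P$. This gives
\[
f(\x^{k+1})-f(\x^k)\le-s\Gamma_{t_k}+s^2\tau nC^2
=-s\Gamma_{t_k}+s^2\rho^2Cn .
\]
By \eqref{eq:w},
$\Gamma_t\le Cn\max_i|u_i|\le Cn(1+\sqrt2\rho)\le2\rho^2Cn$. We may
therefore take $s=\Gamma_{t_k}/(2\rho^2Cn)$, and averaging over $t_k$
yields
\begin{equation}\label{eq:decrease}
f(\x^k)-\Ex[f(\x^{k+1})\mid\x^k]\ge\frac{\Gamma(\x^k)^2}{4T^2\rho^2Cn}.
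\end{equation}
Let $\Delta_k=\Ex f(\x^k)-f^*-40Ch$ and $c=1/(64T^2\rho^2Cn)$.
Theorem~\ref{th:upper} and Jensen's inequality give
$\Delta_{k+1}\le\Delta_k-c(\Delta_k)_+^2$. As long as the terms are
positive, $1/\Delta_{k+1}\ge1/\Delta_k+c$. Hence $\Delta_k\le1/(ck)$.
\end{proof}

The next theorem turns holes into bad equilibria.

\begin{theorem}\label{th:example}
Let $m$ be an integer with $R\sqrt{Cm}\ge4$, and split $[n]$ into sets
$X,Y,Z$ with $|Z|=m$. Consider the instance on the real line
\[
(\phi_i,y_i)=(R,1)\text{ on }X,\qquad(0,-1)\text{ on }Y,\qquad
(1/\sqrt{Cm},1)\text{ on }Z .
\]
If $\Pi$ has a hole with $\emptyset\ne A\subseteq X$, $B\subseteq Y$ and
$|B|\ge2m$, then it has an equilibrium with $f(\x)\le0$ and
\[
f(\x)-f^*\ge\tfrac C2\min\bigl\{m,\ |A|\,R\sqrt{Cm}\bigr\}.
\]
\end{theorem}
\begin{proof}
Let $g=\sqrt{Cm}$ and $\mu=\min\{C|A|,g/R\}\le g^2/4$. Set $x_i=C$ on
$Z$, spread mass $\mu$ evenly on $A$ and mass $g^2+\mu$ evenly on $B$,
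and set the other variables to zero. This point is feasible and
$\w=g+R\mu\in[g,2g]$. Hence $u_i\ge-1$ on $Z$ and $u_i=-1$ on $Y$, while
on $X$ the $u_i$ have a common value that is at most $-3$.

Let $(i,j)$ be a violating pair. From $r_i^+>0$ we get $i\in X\cup B$,
and $u_i>u_j$ excludes $X$. So $i\in B$ and $u_j<-1$. Together with
$r_j^->0$ this forces $j\in A$. No block contains such a pair, so $\x$ is
an equilibrium.

Its value is $\frac12(g+R\mu)^2-2(g^2+\mu)\le0$. The same construction
with $\mu=0$ is feasible, and comparing the two values gives
$f(\x)-f^*\ge\mu(Rg-2)\ge\mu Rg/2$.
\end{proof}

\begin{corollary}\label{co:char}
Every family with $H(\Pi)\ge\max\{3,96/(CR^2)\}$ satisfies
\[
\frac{H(\Pi)}{12\,n}\le\Err(\Pi)\le\frac{40\,H(\Pi)}n .
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. Let $(A,B)$ attain $H(\Pi)$
and let $m=\lfloor|B|/3\rfloor\ge|B|/6$. Choose $Z\subseteq B$ of size
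$m$, set $Y=B\setminus Z$ and $X=[n]\setminus B$, and apply
Theorem~\ref{th:example} to the hole $(A,Y)$.
\end{proof}

\section{Construction of Optimal Families of Partitions}
\label{sec:partitions}
We now ask how small $H(\Pi)$ can be. The first lemma exhibits holes that
no family can avoid.

\begin{lemma}\label{le:holes}
Let $\Pi$ be a $(T,p)$-family with $Tp\le n/6$, and let $X,Y$ be disjoint
sets of size at least $n/3$. There are holes with $A\subseteq X$ and
$B\subseteq Y$ of each of the following kinds:
\begin{itemize}
\item[\rm(i)] $|A|\ge n/(12Tp)$ and $|B|\ge n/6$;
\item[\rm(ii)] $|A|\ge q^T(1-q)^Tn/36$ and $|B|\ge(1-q)^Tn/12$, for any
given $q\in(0,1)$;
\item[\rm(iii)] $|A|\ge(T+1)^{-T}n/100$ and $|B|\ge n/33$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take any $A\subseteq X$ of size $\lfloor n/(6Tp)\rfloor$. The
blocks that meet $A$ cover at most $n/6$ indices. Let $B$ be the rest of
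$Y$.

For (ii), mark each block of each partition independently with
probability $q$. Let $A$ consist of the indices in $X$ whose $T$ blocks
are all marked, and $B$ of the indices in $Y$ with no marked block. This
is a hole, and $\Ex|A|=q^T|X|$. Put $b=(1-q)^Tn/12$. Each $i\in X$ shares
no block with at least $n/6$ indices $j\in Y$, and for these the events
$i\in A$ and $j\in B$ are independent. Hence $\Ex[|A||B|]\ge2bq^T|X|$,
and some outcome satisfies
\[
|A|\,(|B|-b)\ge bq^T|X|\ge bq^Tn/3 .
\]
For this outcome $|B|>b$ and $|A|\ge bq^T/3$.

Part (iii) is (ii) with $q=1/(T+1)$, for which $(1-q)^T\ge1/e$.
\end{proof}

Random partitions with large enough blocks essentially match these
bounds.

\begin{lemma}\label{le:random}
Let $0<\epsilon<1$, $0<\eta\le\frac12$ and $\Lambda=6+2\ln(1/\epsilon)$.
Suppose that $2\le p\le n$ and
\begin{equation}\label{eq:cond}
2T\le\epsilon p,\qquad\Bigl(\frac T{11\Lambda}\Bigr)^{(1-\eta)T}\ge Tp .
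\end{equation}
Then some $(T,p)$-family has
$H(\Pi)\le\max\{\epsilon n,\ 12\rho n/(\eta Tp)\}$.
\end{lemma}
\begin{proof}
Let $N=\lceil n/p\rceil\le2n/p$. Fix a partition into $N$ labelled blocks
whose sizes differ by at most one. These sizes are at most $p$ and lie in
$[n/(2N),2n/N]$. Apply $T$ independent uniform permutations of $[n]$ to
it. For a set $W$ of labels of the resulting $TN$ blocks, let $k_t$ count
those that belong to $\PP_t$. We show that, with positive probability,
both of the following hold:
\begin{itemize}
\item[(a)] every set of size $b\ge\epsilon n$ is disjoint from fewer than
$N(6+2\ln(n/b))$ blocks;
\item[(b)] every set of size $a\ge1$ meets more than
$s_a:=\min\{\Lambda N,\eta aT\}$ blocks.
\end{itemize}

For (a), fix $W$ with $|W|\ge N(6+2\ln(n/b))$. A fixed set of size $b$
avoids all its blocks with probability at most
$\prod_t(1-k_t/(2N))^b\le(e^3n/b)^{-b}$. There are at most $(en/b)^b$
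sets of size $b$, and at most $2^{TN}\le2^b$ choices of $W$. So (a) fails
with probability at most $\sum_{b\ge1}(2e^{-2})^b<1/2$.

For (b), note that \eqref{eq:cond} forces $T>11\Lambda\ge66$. Let
$\sigma=s_a/(TN)<1$. At most $(e/\sigma)^{s_a}\le(e/\sigma)^{\eta aT}$
sets $W$ have $|W|\le s_a$. Fix such a $W$ and a set of size $a$. The
probability that this set meets only blocks of $W$ is at most
$\prod_t(2k_t/N)^a\le(2\sigma)^{aT}$, by the arithmetic--geometric mean
inequality. Since $2e^\eta\le11^{1-\eta}$, property (b) fails at size $a$
with probability at most
\[
\Bigl[\frac{en}a\,(11\sigma)^{(1-\eta)T}\Bigr]^a,\qquad\text{where }
\sigma=\frac\Lambda T\min\Bigl\{1,\frac a{a_0}\Bigr\},\quad
a_0=\frac{\Lambda N}{\eta T}.
\]
As $(1-\eta)T\ge1$, the bracket is largest over real $a>0$ at $a=a_0$. By
\eqref{eq:cond} and $n/N\le p$, its value there is at most
$e\eta/\Lambda<1/4$. So (b) fails with probability at most $1/3$.

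Take a family that satisfies (a) and (b), and a hole with $A\ne\emptyset$
and $|B|=\beta n>\epsilon n$. The blocks that meet $A$ avoid $B$, so
\[
\min\{\Lambda N,\eta|A|T\}<N(6+2\ln(1/\beta))\le\Lambda N .
\]
Thus $|A|<N(6+2\ln(1/\beta))/(\eta T)$. Since
$\sqrt\beta\,(6+2\ln(1/\beta))\le6$ on $(0,1]$, we conclude that
$|A|R\sqrt{C|B|}=|A|\rho\sqrt\beta\le12\rho n/(\eta Tp)$.
\end{proof}

Smaller blocks can simulate larger ones by a round robin.

\begin{lemma}\label{le:split}
Let $2\le p\le p_0$. For every $(T_0,p_0)$-family $\Pi_0$ there is a
$(T,p)$-family $\Pi$ with $T\le4T_0p_0/p$ and $H(\Pi)\le H(\Pi_0)$.
\end{lemma}
\begin{proof}
Let $k=\lceil p_0/\lfloor p/2\rfloor\rceil\le4p_0/p$. Cut each block into
$k$ possibly empty pieces of size at most $\lfloor p/2\rfloor$, numbered
modulo $k$. Replace each partition by $k$ partitions, the $j$th of which
joins pieces $i$ and $j-i$ of each old block, for all $i$. Two indices
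that shared a block still share one, so no new hole appears.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $\delta_0>0$ such that \eqref{eq:main}
holds, with absolute implied constants, whenever $2\le p\le n$ and
$40/\rho^2\le\delta\le\delta_0$. The lower bound is witnessed by one
instance on the real line that does not depend on the family.
\end{theorem}
\begin{proof}
Write $L=\ln\rho$, $\ell=\ln(1/\delta)$, $\lambda=L/\ell\ge\frac12$ and
$\Psi=L/\ln(2+\lambda)$. By taking $\delta_0$ small we may assume that
$\ell$ and $\rho$ exceed any given absolute constant. In particular
$1\le\Psi\le2L$.

\emph{Upper bound.} Let $\epsilon=\delta/40$, so that
$\epsilon n\ge1/(CR^2)$. By Theorem~\ref{th:upper} it suffices to achieve
$H(\Pi)\le\epsilon n$. Lemma~\ref{le:split}, applied to the single block
$[n]$, gives $H(\Pi)=0$ and hence $T^*\le4n/p$. Now set
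\[
T_0=\lceil165\Psi\rceil,\qquad p_0=\lceil24\rho/(\epsilon T_0)\rceil .
\]
If $p_0>n$ then $n<960\rho/\delta$, and the bound $4n/p$ is enough.

Otherwise we check \eqref{eq:cond} for $(T_0,p_0)$ and $\eta=\frac12$.
The first condition follows from $T_0^2\le12\rho$. For the second,
$\Lambda\le3\ell$ gives
\[
\frac{T_0}{11\Lambda}\ge\frac{5\lambda}{\ln(2+\lambda)}
\ge\frac{2+\lambda}{\ln(2+\lambda)}\ge\sqrt{2+\lambda},
\]
so that
$(T_0/(11\Lambda))^{T_0/2}\ge\rho^{41}\ge24\rho^3+T_0\ge T_0p_0$.
Lemma~\ref{le:random} yields a $(T_0,p_0)$-family with
$H\le\epsilon n$. Applying Lemma~\ref{le:split} if $p<p_0$, we get
\[
T^*\le\max\{T_0,\ 4T_0p_0/p\}=O\bigl(\Psi+\rho/(\delta p)\bigr).
\]

\emph{Lower bound.} We need only consider families with $Tp\le n/6$, and
so $n\ge12$. For $m\le n/12$ we use the instance of
Theorem~\ref{th:example} with a fixed choice of $X$ and $Y$ of size at
least $n/3$.

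Suppose first that $\rho/\delta\ge\min\{n,p\Psi\}$. Take
$m=\lfloor n/12\rfloor\ge n/24$, so that $R\sqrt{Cm}\ge\rho/5\ge4$.
Lemma~\ref{le:holes}(i) and Theorem~\ref{th:example} give an equilibrium
with
\[
\frac{f(\x)-f^*}{Cn}\ge\frac12\min\Bigl\{\frac1{24},\frac\rho{60\,Tp}\Bigr\}.
\]
This exceeds $\delta$ unless $T\ge\rho/(120\,\delta p)$, which is the
required bound in this case.

Suppose next that $\rho/\delta<\min\{n,p\Psi\}$. It suffices to exclude
$T\le\Psi/2$. We have $\sqrt\delta\,n>\rho\ge24$. Take
$m=\lfloor\sqrt\delta\,n/24\rfloor\ge\sqrt\delta\,n/48$, so that
$R\sqrt{Cm}\ge\rho\delta^{1/4}/7\ge4$. If $T\le\Psi/2$, then
\[
q:=\rho^{-1/T}\le(2+\lambda)^{-2}\le\min\{1/4,\ 1/(8\lambda)\},
\qquad T\le L=\lambda\ell .
\]
Hence $(1-q)^T\ge e^{-2qT}\ge\sqrt\delta$. Lemma~\ref{le:holes}(ii) gives
a hole with $|B|\ge2m$ and $|A|\ge\sqrt\delta\,n/(36\rho)$. By
Theorem~\ref{th:example} there is an equilibrium with
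\[
\frac{f(\x)-f^*}{Cn}\ge
\frac12\min\Bigl\{\frac{\delta^{1/2}}{48},\frac{\delta^{3/4}}{252}\Bigr\}
>\delta .\qedhere
\]
\end{proof}

For large blocks the threshold is sharp, and its leading term does not
depend on the accuracy.

\begin{theorem}\label{th:sharp}
Fix $C,R>0$ and $0<\delta<1/132$. As $n\to\infty$, uniformly for
$\sqrt n\le p\le n/\ln n$,
\[
T^*(\delta)=\Bigl(\frac12+o(1)\Bigr)\frac{\ln n}{\ln\ln n}.
\]
\end{theorem}
\begin{proof}
Fix $\zeta\in(0,1)$, let $n$ be large, and note that
$L=\ln\rho=\frac12\ln n+O(1)$.

If $T\le(1-\zeta)L/\ln L$, then $Tp\le n/6$ and
$(T+1)^T\le L^T\le\rho^{1-\zeta}$. Take $m=\lfloor n/66\rfloor$ and
$X,Y$ as before. The hole of Lemma~\ref{le:holes}(iii) has $|B|\ge2m$ and
$|A|R\sqrt{Cm}\ge\rho^\zeta\sqrt{mn}/100\ge m$.
Theorem~\ref{th:example} gives an error of at least $Cm/2>\delta Cn$.

Conversely, let $T=\lceil(1+\zeta)L/\ln L\rceil$,
$p_0=\lceil\sqrt n\rceil\le p$, $\epsilon=\delta/40$ and
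$\eta=12\rho/(\epsilon Tp_0)$. Then $\eta\to0$, $2T\le\epsilon p_0$, and
\[
(1-\eta)T\ln\frac T{11\Lambda}=(1+\zeta-o(1))L,\qquad
\ln(Tp_0)=(1+o(1))L .
\]
So \eqref{eq:cond} holds for $(T,p_0)$. Lemma~\ref{le:random} gives
$H(\Pi)\le\epsilon n$, and Theorem~\ref{th:upper} gives
$\Err(\Pi)\le\delta$.
\end{proof}

\section{Lower Bounds for Runs from the Origin}\label{sec:origin}
One may hope that a well designed run from the usual starting point
$\x^0=\zero$ avoids the bad equilibria. The next theorem rules this out
in the worst case. It allows any choices at S.1, S.2 and S.4, even ones
made with full knowledge of the instance, as long as $f$ never exceeds
its initial value. This covers the Armijo and exact linesearch rules of
\cite{MPS}. Diminishing stepsizes are covered only while they keep
$f\le0$.

\begin{theorem}\label{th:origin}
Let $\nu\ge14$, $n\ge66$ and $\rho\ge12\nu^4$. Let $\Pi$ be a
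$(T,p)$-family with
\[
Tp\le n/6,\qquad\min\{Tp,\ (T+1)^T\}\le\rho/(100\nu).
\]
Then there is an instance with $\phi_i\in\mathbb R^2$ and
$|f^*|\ge Cn/140$ with the following property. Every run of Algorithm~1
with $\x^0=\zero$ and $f(\x^k)\le0$ for all $k$ satisfies
\[
\frac{f(\x^k)-f^*}{|f^*|}\ge1-\frac7\nu\qquad\text{for all }k .
\]
\end{theorem}
\begin{proof}
Let $m=\lfloor n/66\rfloor\ge n/132$ and $g=\sqrt{Cm}$, so that
$Rg\ge\nu^4$. Part (i) or part (iii) of Lemma~\ref{le:holes} gives a hole
with $|B|\ge2m$ and $|A|\ge\nu n/\rho$. In particular $C|A|\ge\nu g/R$.
Choose disjoint $Y,Z\subseteq B$ of size $m$, and let
$X=[n]\setminus(A\cup Y\cup Z)$. Label $Y$ negative and all other samples
positive, and set
\[
\phi_i=(0,0)\text{ on }Y,\quad(\nu/g,\,0)\text{ on }Z,\quad
(0,R)\text{ on }X,\quad(-R/2,\,R/\nu^2)\text{ on }A .
\]
With $\mu=\mu_A+\mu_X$, every feasible point satisfies
\[
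\w=\Bigl(\frac{\nu\mu_Z}g-\frac{R\mu_A}2,\ \
R\mu_X+\frac{R\mu_A}{\nu^2}\Bigr),\qquad
S=2(\mu+\mu_Z)=2\mu_Y\le2g^2 .
\]
A good solution needs mass on $A$ to cancel the first coordinate of $\w$.
This mass can only arrive through $X$, and we shall see that a small
amount of it stops the inflow.

The masses $\mu_Z=g^2/2$, $\mu_A=\nu g/R\le g^2/\nu^3$ and $\mu_X=0$ are
attained by a feasible point, at which $\w=(0,g/\nu)$. Hence
\begin{equation}\label{eq:opt}
f^*\le g^2/(2\nu^2)-g^2\le-0.99\,g^2\le-Cn/140 .
\end{equation}

We prove by induction that $\mu^k\le5g/R$ along the run. By
\eqref{eq:w}, every iterate has $\mu_X\le2g/R$. A block that meets $A$
lies in $A\cup X$. All its labels are positive, so its update conserves
its mass. There are two cases.

\smallskip
(a) Suppose $\mu_A^k\le g/R$. Then $\mu^k\le3g/R$. The blocks of
$\PP_{t_k}$ that meet $A$ have total mass at most $\mu^k$, before and
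after the step. Thus $\mu_A^{k+1}\le3g/R$ and $\mu^{k+1}\le5g/R$.

(b) Suppose $\mu_A^k>g/R$. We claim that no block solution increases
$\mu$, so that $\mu^{k+1}\le\mu^k$ for any stepsize. Assume that the
solution of a block $P$ does increase it. Then $P\cap A=\emptyset$. The
numbers $v_i=y_i(\widehat x_i-x_i^k)$ sum to zero over $P$ and have a
positive sum over $P\cap X$. So there are $i\in P\cap X$ and
$j\in P\cap(Y\cup Z)$ with $v_i>0>v_j$. It is feasible to decrease $v_i$
and increase $v_j$ by the same small amount. Optimality in S.2 therefore
gives
\[
\widehat u_i-\widehat u_j\ge\tau(v_i-v_j)\ge0,
\]
where hats refer to the feasible point $(\widehat\x_P,\x^k_{-P})$. At
this point the mass of $A$ is still $\mu_A^k$, so
\[
\widehat u_i=1-R\widehat w_2<1-Rg/\nu^2\le1-\nu^2 .
\]
But $\widehat u_j=-1$ if $j\in Y$, and
$\widehat u_j=1-\nu\widehat w_1/g\ge1-\nu^2$ if $j\in Z$, because
$\widehat w_1\le\nu g$. This contradiction proves the claim.

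\smallskip
Finally, substitute $\mu_Z=(g/\nu)(w_1+R\mu_A/2)$ into
$f\ge\frac12w_1^2-2\mu_Z-2\mu$ and minimize over $w_1$. Since
$\mu_A^k\le\mu^k\le5g/R$, we obtain
\[
f(\x^k)\ge-g^2\Bigl(\frac2{\nu^2}+\frac5\nu+\frac{10}{\nu^4}\Bigr)
\ge-\frac{6g^2}\nu .
\]
Together with \eqref{eq:opt} this proves the theorem.
\end{proof}

For fixed $C$ and $R$ we can let $\nu\to\infty$ slowly in two situations.
The first is $Tp=o(\sqrt n)$. The second is $p\le n/\ln n$ and
$T\le(\frac12-\zeta)\ln n/\ln\ln n$ for a fixed $\zeta>0$. In both, the
relative error stays at $1-o(1)$ forever. For fixed small $\delta$, these
ranges match the thresholds of Theorems~\ref{th:main} and
\ref{th:sharp}.

\section{A Randomized Realization}\label{sec:random}
The instance of Theorem~\ref{th:origin} depends on the family. We close
by showing that this dependence is necessary when the blocks are not too
small. With one partition $\PP$ and $\x^0=\zero$, the iterates stay in
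\[
\F_0=\{\x\in[0,C]^n:\ \y_P^\top\x_P=0\text{ for all }P\in\PP\}.
\]
This set is the product of the block feasible sets, so
$f(\x)-\min_{\F_0}f\le\Gamma(\x)$ on $\F_0$. The equilibria in $\F_0$ are
thus the minimizers of $f$ on $\F_0$. By \eqref{eq:decrease}, the run of
Corollary~\ref{co:rate} from the origin converges to them in value.

\begin{proposition}\label{pr:shuffle}
Let $n=Np\ge4$ with $p\ge2$. Fix an instance, and draw $\PP$ uniformly
among the partitions into $N$ blocks of size $p$. Then
\[
\Ex\min_{\F_0}f-f^*\le
Cn\Bigl(\sqrt{\frac{12\ln n}p}+\frac{5+12CR^2}p\Bigr).
\]
\end{proposition}
\begin{proof}
Let $\x^*$ be optimal and let $s$ be the mass of each class, so that
$|f^*|\le2s\le Cn$. If $s\le6CN\ln n$, then
$|f^*|\le\sqrt{2sCn}\le Cn\sqrt{12\ln n/p}$, and the origin already
satisfies the bound. So assume $\zeta:=\sqrt{6CN\ln n/s}<1$.

Let $\chi_{ij}$ indicate that $i\ne j$ share a block. Its mean is
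$\pi=(p-1)/(n-1)\ge p/(2n)$. Define
\[
\widetilde x_i=\frac{x_i^*}{\pi s}\sum_{j:\,y_j\ne y_i}\chi_{ij}x_j^* .
\]
This vector is nonnegative and satisfies the equations of $\F_0$.
Moreover $\Ex\widetilde\x=\x^*$ and
$\e^\top\widetilde\x\le2Cp/\pi\le4Cn$. Its weight vector is
\[
\widetilde\w=\frac1{\pi s}\sum_{y_i=1,\,y_j=-1}
\chi_{ij}\,x_i^*x_j^*(\phi_i-\phi_j).
\]

Let $M$ be the incidence matrix between indices and unordered pairs. By
symmetry, the covariance matrix of $\chi$ is a combination of $I$,
$M^\top M$ and the all-ones matrix. Every index has exactly $p-1$
partners, so $\chi-\Ex\chi\in\ker M$. The last two matrices vanish on
$\ker M$, so the covariance is a multiple of the projector on this space,
which has dimension $n(n-3)/2$. Comparing traces, the multiple is
$\pi(1-\pi)(n-1)/(n-3)\le3\pi$. Therefore
\[
\Ex f(\widetilde\x)-f^*=\tfrac12\Ex\|\widetilde\w-\w^*\|^2
\le\frac{3\pi}2\cdot\frac{4R^2(Cs)^2}{(\pi s)^2}\le\frac{12C^2R^2n}p .
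\]

It remains to restore the upper bounds. A sum of numbers in $[0,1]$
sampled without replacement, with mean $a$, exceeds $(1+\zeta)a$ with
probability at most $e^{-\zeta^2a/3}$ \cite{Hoeffding}. Hence, with
probability at least $1-1/n$, each class has $\x^*$-mass at most
$(1+\zeta)s/N$ in each block. Let $\kappa=\pi N/(1+\zeta)$, which lies in
$[1-\zeta-1/p,\,1]$. On this event $\kappa\widetilde\x\in\F_0$, and
$f(\kappa\widetilde\x)\le\kappa f(\widetilde\x)$ by convexity. Off this
event $\min_{\F_0}f\le0\le\kappa f(\widetilde\x)+4Cn$. Thus
\[
\Ex\min_{\F_0}f-f^*\le2s\,(\zeta+1/p)+12C^2R^2n/p+4C,
\]
and the claim follows from $2s\le Cn$ and $p\le n$.
\end{proof}

For fixed $C$ and $R$ and $p/\ln n\to\infty$, a single random partition
therefore gives expected error $o(Cn)$ from the origin. By
Theorem~\ref{th:main} this guarantee is lost if the starting point is
arbitrary, and by Theorem~\ref{th:origin} it is lost if the data may
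depend on the partition, at least for $p\le n/6$.

\end{document}
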